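# Greedy Critic Learning without Concavity or Margins: A Smooth Bellman Operator from Noise and a Costate Condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

A greedy policy on a nonconcave critic can jump between local maxima, so analyses of critic learning usually soften the policy or assume concavity or a margin. We prove that these assumptions are unnecessary in discounted problems with additive noise of smooth, full-dimensional density, provided the model satisfies a costate condition. The condition holds, for example, when the action enters additively, its cost is strongly convex, and the uncontrolled dynamics have a boundedly invertible Jacobian. On critics with bounded gradient and curvature, the greedy action is then Lipschitz *in mean* in the value-gradient, and the Bellman operator has a Lipschitz derivative. It follows that the loss of a greedy policy is quadratic in the value-gradient error, and that policy iteration converges quadratically. Near a sufficiently accurate, non-degenerate nonlinear critic, TD(λ) converges with an exactly greedy policy for every λ. So does value-gradient learning with unbiased targets, whenever it is stable for the fixed optimal policy. If a linear critic approximates every policy's value function accurately enough relative to its conditioning, least-squares policy iteration converges from every start.

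## 1 INTRODUCTION

In Adaptive Dynamic Programming (ADP), an agent learns an approximate value function, the *critic*, and takes the action that looks best one step ahead. Each change to the critic changes this *greedy* policy, which changes the function that the critic should be learning. Convergence proofs for a fixed policy, such as [21], do not cover this feedback loop. With the loop closed, learning can oscillate or "chatter" [4, 5], or diverge [9].

Fairbank, Prokhorov and Alonso [10] studied the loop through the *value-gradient*, the derivative of the critic with respect to the state. Their Lemma 4 expresses the derivative of the greedy action in terms of the value-gradient. From it they showed that their value-gradient learning algorithm VGL(λ), with λ = 1 and a particular weighting matrix, is gradient ascent on the total reward. They hoped that the lemma would also lead to results for λ < 1. However, it needs the inverse Hessian of the Q function in the action, and it fails when the best action hops from one local maximum to another. To avoid hopping, they moved to continuous time.

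In this paper we prove a global version of that lemma which allows hopping. The greedy action may move a long way at some states, but its *mean* displacement is at most a constant times the change in the value-gradient (Theorem 1). No Hessian is inverted. We need additive noise, bounds on derivatives, and a condition on the model saying that Pontryagin's costate determines the action. Under the same assumptions the Bellman operator has a Lipschitz derivative (Theorem 2). This has four consequences.

- A value-gradient error ε costs O(ε²) in reward (Theorem 3). The classical bound is linear in the critic's error [19].
- Policy iteration converges quadratically. With any approximator whose gradient error η is small enough, its eventual loss is O(η²) (Theorem 4). The classical bound is again linear [5].
- Near a sufficiently accurate critic, an algorithm that is stable for the fixed optimal policy also converges with the greedy policy (Theorem 5). This covers TD(λ) for all λ, with non-degenerate nonlinear critics.
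- For linear critics that are accurate enough for every policy, least-squares policy iteration converges globally and does not chatter (Theorem 6).

Earlier results of these kinds assume the regularity that we derive. Losses better than linear follow from action-gap or margin conditions [11, 13], from stability and curvature conditions [8], or from growth and margin conditions on the optimal Q function [22]. The recent analysis [6] assumes a quadratic advantage bound and value-gradient stability, for which strong concavity is its main sufficient condition. Puterman and Brumelle [16] obtained quadratic convergence of policy iteration by *assuming* a Lipschitz derivative. Santos and Rust [18] studied that rate for discretised growth models, with constants depending on the grid. The convergence theorems [14, 15] for on-policy control require a softened policy with a small Lipschitz constant.

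The idea behind Theorem 1 has precedents outside control. In online learning, a random linear perturbation stabilises the maximiser of a nonconcave function in mean [2, 20], and Gaussian smoothing bounds the curvature of a maximum [1]. In optimal transport, a twist condition makes maximisers unique almost everywhere [12], and convexity limits the size of the set where they jump [7]. Our contribution is to show that the plant's own noise supplies such a perturbation, through the costate, and to derive the consequences for dynamic programming.

Section 2 defines the problem and algorithms. Section 3 proves the two structural theorems, and section 4 proves the four consequences. Section 5 gives an exactly solvable example, and section 6 concludes.

## 2 THE CONTROL PROBLEM AND LEARNING ALGORITHMS

### 2.1 Preliminary Definitions

**Model:** States lie in $\mathbb R^d$, actions lie in a compact set $A$ of a Euclidean space, and $0<\gamma<1$ is the discount factor. A trajectory satisfies

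$$x_t=y_t+\xi_t,\qquad y_{t+1}=f(x_t,a_t),$$

and earns $\sum_t\gamma^t r(x_t,a_t)$. The action $a_t$ is chosen after seeing $x_t$. The function $f$ takes values in a closed convex set $Y$ with non-empty interior, which may be $\mathbb R^d$. The start point $y_0$ has distribution $\nu$ on $Y$.

The functions $f$ and $r$ are continuous. Their derivatives $f_x$ and $r_x$ are bounded and Lipschitz in $x$, uniformly in $a$. We write $\ell_x=\sup|f_x|$, and assume that $f$ is $\ell_a$-Lipschitz in $a$.

**Noise:** The $\xi_t$ are independent, with a smooth density $\rho$ on $\mathbb R^d$ all of whose derivatives are integrable. Put $N=\int|\nabla\rho|$. For Gaussian noise of covariance $\sigma^2I$, $N\le\sqrt d/\sigma$. Let $X=Y+\operatorname{supp}\rho$. We assume that $r$ is bounded on $X\times A$.

**Norms:** For a function $h$ on $Y$, let $[h]=\sup|\nabla h|$. Let $\|h\|_k$ be the largest supremum norm of its derivatives of orders $0,\dots,k$. For a bounded function $v$ on $X$, write

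$$\bar v(y)=\mathbb E\,v(y+\xi)=\int v(x)\rho(x-y)\,dx .$$

Differentiating $\rho$ under the integral gives

$$[\bar v]\le N\sup|v|,\qquad \|\bar v\|_k\le C_k\sup|v|. \tag{1}$$

**Critics:** Fix constants $L$ and $L_2$. A *critic* is a bounded $C^1$ function $V$ on $Y$ with $[V]\le L$. It is *smooth* if $\nabla V$ is also $L_2$-Lipschitz.

**Q function and greedy policy:** Given a critic $V$, let

$$Q(x,a)=r(x,a)+\gamma V(f(x,a)).$$

A *greedy policy* is any measurable choice of $\pi(x)\in\arg\max_{a\in A}Q(x,a)$. Primes indicate a second critic, so that $V'$ has $Q'$ and $\pi'$. By the chain rule there are constants $K$ and $\Lambda$ such that $|Q_x|\le K$ for every critic, and $Q_x$ is $\Lambda$-Lipschitz in $x$ for every smooth critic. The constant $K$ does not depend on $L_2$.

**Operators:** For any policy $\pi$, and with $x=y+\xi$, put

$$P_\pi h(y)=\mathbb E\,h(f(x,\pi(x))),\qquad T_\pi h(y)=\mathbb E\,r(x,\pi(x))+\gamma P_\pi h(y).$$

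The *Bellman operator* is $TV=T_\pi V$ with $\pi$ greedy for $V$. The fixed points of $T_\pi$ and $T$ are the value function $U^\pi$ and the optimal value function $U^*$. They are the averages $\bar J^\pi$ and $\bar J^*$ of the usual value functions of $x$. Let $\pi^*$ be greedy for $U^*$. The *loss* of $\pi$ is $\sup_Y(U^*-U^\pi)$.

### 2.2 TD(λ) and VGL(λ) Algorithms

Fix $\lambda\in[0,1]$ and put $\Phi_\pi=(I-\gamma\lambda P_\pi)^{-1}$. The expected λ-return from $y$ exceeds $V(y)$ by

$$D_\pi(V)=\Phi_\pi(T_\pi V-V).$$

Fix a number $\omega\ge0$ and a positive semi-definite matrix $\Omega(y)$ that is bounded and has bounded continuous derivatives. Averaging over trajectories of $\pi$, define

$$\langle g,h\rangle_\pi=\mathbb E\sum_{t\ge0}\gamma^t\big(\omega\,gh+\nabla g\cdot\Omega\nabla h\big)(y_t).$$

For a critic $V_w$ with weight vector $w$, the mean weight update is

$$\Delta_i(w)=\Big\langle \frac{\partial V_w}{\partial w_i},\,D_\pi(V_w)\Big\rangle_\pi,\qquad \pi\text{ greedy for }V_w. \tag{2}$$

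With $\Omega=0$ this is on-policy TD(λ). With $\omega=0$ it is VGL(λ), whose case λ = 0 is Dual Heuristic Programming (DHP). Using both terms gives Globalized DHP. We keep the factor $\gamma^t$ throughout.

The value-gradient target in equation 2 is the gradient of the expected λ-return. For λ = 0 it equals the mean of the DHP target of [10], even when the policy hops. For λ > 0 the recursive target of [10] omits the jumps, and our results require an unbiased target instead. One choice is the sampled λ-return multiplied by $-\nabla\log\rho(\xi_t)$.

Given features $\phi_i$, the *fixed-policy matrix* is

$$(M_\pi)_{ij}=\langle\phi_i,\ \Phi_\pi(I-\gamma P_\pi)\phi_j\rangle_\pi . \tag{3}$$

If the policy is frozen at $\pi$ and $V_w=w\cdot\phi$, the mean update is a constant minus $M_\pi w$.

## 3 A SMOOTHNESS PROOF FOR THE BELLMAN OPERATOR

### 3.1 The Costate Condition

The vector $Q_x(x,a)$ at a greedy action is the costate at the current state. We assume from now on that it determines the action.

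**Costate condition:** There is a constant $\kappa$ such that, for every $x\in X$ and any two critics with greedy actions $a$ and $a'$ at $x$,

$$|a-a'|\le\kappa\,|Q_x(x,a)-Q'_x(x,a')|. \tag{4}$$

This can be checked from the model, using only the bound $L$. Let $\mathcal H(x,a,q)=r(x,a)+q\cdot f(x,a)$.

**Lemma 1** *Let $A$ be convex, and let $f$ and $r$ be differentiable in $a$. Suppose that for $x\in X$ and $|q|\le\gamma L$, the function $\mathcal H$ is $\mu$-strongly concave in $a$, its derivative $\mathcal H_x$ is $\chi$-Lipschitz in $a$, and $|f_x^{-1}|\le\beta$. If $\beta\ell_a\chi<\mu$, then the costate condition holds with $\kappa=\beta\ell_a/(\mu-\beta\ell_a\chi)$.*

**Proof:** Put $q=\gamma\nabla V(f(x,a))$, and define $q'$ likewise. The action $a$ satisfies the first-order condition for maximising $\mathcal H(x,\cdot,q)$, so it is the maximiser. The same holds for $a'$ and $q'$. Adding the two strong concavity inequalities gives

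$$\mu|a-a'|^2\le(q-q')\cdot\big(f(x,a)-f(x,a')\big)\le\ell_a|q-q'|\,|a-a'|.$$

The costates $p=Q_x(x,a)$ and $p'=Q'_x(x,a')$ satisfy

$$p-p'=f_x(x,a)^T(q-q')+\mathcal H_x(x,a,q')-\mathcal H_x(x,a',q').$$

Hence $|q-q'|\le\beta(|p-p'|+\chi|a-a'|)$. Substituting this into the first inequality proves the lemma. ■

If $f=F(x)+Ba$ and $r=s(x)-c(a)$, then $\chi=0$. The lemma then applies for every $L$ whenever $c$ is strongly convex and $F_x^{-1}$ is bounded. For an Euler discretisation with step $\Delta t$, the constants $\mu$, $\ell_a$ and $\chi$ are all proportional to $\Delta t$. So a strongly concave Hamiltonian is enough once $\Delta t$ is small, and the threshold does not depend on the critic's curvature.

Concavity of $\mathcal H$ does not make $Q$ concave. For example, take $f=x+a$, $r=-a^2/2$, $A=[-4,4]$, $V=-2\cos y$ and $\gamma>1/2$. Lemma 1 applies, but $Q(0,\cdot)$ is even with a strict local minimum at zero, and the greedy action hops at $x=0$.

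### 3.2 The Greedy Policy is Lipschitz in Mean

Call $\psi$ a *test density* if it is a probability density that vanishes outside $X$ and has an integrable weak gradient. Put

$$S_\psi=K\int|\nabla\psi|+d\Lambda .$$

Our key lemma says that a policy which is nearly greedy on average must have nearly the right costate on average.

**Lemma 2** *Let $V$ be a smooth critic, and let $u(x)=\max_aQ(x,a)$. For every policy $b$ and every test density $\psi$,*

$$\Big(\int|Q_x(x,b(x))-\nabla u(x)|\,\psi\,dx\Big)^2\le 7S_\psi\int\big(u(x)-Q(x,b(x))\big)\,\psi\,dx .$$

**Proof:** The function $u$ is $K$-Lipschitz, so it is differentiable almost everywhere. Fix a point $x$ of differentiability. If $a$ is greedy at $x$, then $u-Q(\cdot,a)$ has a minimum at $x$, so

$$\nabla u(x)=Q_x(x,a). \tag{5}$$

Define the costate error, the gap and a remainder by

$$e=Q_x(x,b(x))-\nabla u(x),\qquad g=u(x)-Q(x,b(x)),$$

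$$E(v)=u(x+v)-u(x)-v\cdot\nabla u(x)+\tfrac12\Lambda|v|^2 .$$

For any action $a$,

$$u(x+v)\ge Q(x+v,a)\ge Q(x,a)+v\cdot Q_x(x,a)-\tfrac12\Lambda|v|^2 .$$

Taking $a$ greedy, and then taking $a=b(x)$, gives

$$E(v)\ge0\qquad\text{and}\qquad E(v)\ge v\cdot e-g .$$

Let $Z$ be a standard normal vector and let $s>0$. Put $v=sZ$. Use the second bound when $Z\cdot e>0$, and the first otherwise. The positive part of a standard normal variable has mean $0.398\ldots>1/\sqrt7$, so

$$\mathbb E\,E(sZ)\ge\frac{s|e|}{\sqrt7}-\frac g2 . \tag{6}$$

Next we bound the left side from above, on average over $x$. The function $u_\tau(x)=\mathbb E\,u(x+\sqrt\tau Z)$ solves the heat equation. It satisfies $|\nabla u_\tau|\le K$ and tends uniformly to $u$ as $\tau\to0$. Integration by parts gives

$$\frac{d}{d\tau}\int(u_\tau-u)\,\psi=-\frac12\int\nabla u_\tau\cdot\nabla\psi\le\frac K2\int|\nabla\psi| .$$

Since $\mathbb E\,E(sZ)=u_{s^2}(x)-u(x)+s^2d\Lambda/2$, its integral against $\psi$ is at most $s^2S_\psi/2$. Combining this with equation 6,

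$$\frac1{\sqrt7}\int|e|\,\psi\le\frac1{2s}\int g\,\psi+\frac s2S_\psi .$$

Minimising over $s$ completes the proof. ■

**Theorem 1** *Assume the costate condition. Let $V$ be a smooth critic, $V'$ any critic, and $\psi$ a test density. Let $\varepsilon$ bound $|\nabla V-\nabla V'|$ on the convex hull of $f(\operatorname{supp}\psi\times A)$. Then any greedy policies $\pi$ and $\pi'$ satisfy*

$$\int|\pi-\pi'|\,\psi\le C_\psi\,\varepsilon,\qquad C_\psi=\gamma\kappa\,(7\kappa\ell_aS_\psi+2\ell_x). \tag{7}$$

*Moreover, the gaps $g=Q(x,\pi)-Q(x,\pi')$ and $g'=Q'(x,\pi')-Q'(x,\pi)$ are non-negative, and*

$$\int(g+g')\,\psi\le\gamma\ell_aC_\psi\,\varepsilon^2. \tag{8}$$

**Proof:** The gaps are non-negative by greediness. The rewards cancel in their sum, so

$$g+g'=\gamma(V-V')(f(x,\pi))-\gamma(V-V')(f(x,\pi'))\le\gamma\ell_a\varepsilon\,|\pi-\pi'| . \tag{9}$$

By equations 4 and 5, almost everywhere on the support of $\psi$,

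$$|\pi-\pi'|\le\kappa\,|\nabla u-Q'_x(x,\pi')|\le\kappa\,|\nabla u-Q_x(x,\pi')|+\kappa\gamma\ell_x\varepsilon .$$

Let $I=\int|\pi-\pi'|\psi$, which is finite because $A$ is compact. Then

$$\begin{aligned}
I&\le\kappa\Big(7S_\psi\int g\,\psi\Big)^{1/2}+\kappa\gamma\ell_x\varepsilon&&\text{by Lemma 2}\\
&\le\kappa\,(7S_\psi\gamma\ell_a\varepsilon I)^{1/2}+\kappa\gamma\ell_x\varepsilon&&\text{by eq. 9}\\
&\le\tfrac12I+\tfrac72\kappa^2S_\psi\gamma\ell_a\varepsilon+\kappa\gamma\ell_x\varepsilon&&\text{since }\sqrt{ab}\le\tfrac12(a+b).
\end{aligned}$$

Solving for $I$ gives equation 7. Equation 8 then follows from equation 9. ■

Taking $V'=V$ shows that the greedy action of a smooth critic is unique almost everywhere on $X$. Tie-breaking is therefore irrelevant.

### 3.3 The Derivative of the Bellman Operator

**Theorem 2** *Assume the costate condition, and let $k\ge1$. There is a constant $C$ such that, for any critics $V$ and $V'$ of which at least one is smooth, and any bounded $C^1$ function $h$,*

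$$\|(P_\pi-P_{\pi'})h\|_k\le C\,[V-V']\,[h], \tag{10}$$

$$\|TV'-TV-\gamma P_\pi(V'-V)\|_k\le C\,[V-V']^2. \tag{11}$$

**Proof:** Both functions on the left have the form $\bar v$. In the first case $v=h(f(x,\pi))-h(f(x,\pi'))$, so $|v|\le\ell_a[h]\,|\pi-\pi'|$. In the second case $v$ is the gap $g'$.

The $j$-th derivative of $\bar v$ at $y$ is bounded by $\int|v(x)|\,|D^j\rho(x-y)|\,dx$. After normalisation, $|D^j\rho(\cdot-y)|$ is a test density, and its constant $C_\psi$ does not depend on $y$. Apply equations 7 and 8 for $j=0,\dots,k$. Both equations are symmetric in the two critics, so either may be the smooth one. ■

Thus $\gamma P_\pi$ is the derivative of $T$ at a smooth critic $V$, and it is Lipschitz in $V$ in operator norm. This is the hypothesis of [16], here in the norm $\|\cdot\|_k$.

## 4 CONVERGENCE OF CRITIC LEARNING WITH A GREEDY POLICY

In this section we assume the costate condition, and we assume that $U^*$ is a smooth critic. The second assumption only concerns the choice of $L$ and $L_2$. By equation 1, $[U^*]\le N\sup|r|/(1-\gamma)$. If $L\ge[U^*]$, then $J^*$ is $K$-Lipschitz, so $\nabla U^*$ is $KN$-Lipschitz and $L_2\ge KN$ suffices.

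Unless stated otherwise, constants depend only on the model, the noise, $\gamma$, $L$, $L_2$, $\kappa$, $\omega$ and $\Omega$. We write $C_0$ for the constant in equation 7 with $S_\psi=KN+d\Lambda$.

### 4.1 The Loss of a Greedy Policy

**Theorem 3** *Let $\pi$ be greedy for any critic $V$. Let $\varepsilon(y)$ be the supremum of $|\nabla V-\nabla U^*|$ over the convex hull of the points $f(x,a)$ with $x\in y+\operatorname{supp}\rho$ and $a\in A$. Then, along trajectories of $\pi$ from $y_0=y$,*

$$U^*(y)-U^\pi(y)\le\gamma\ell_aC_0\;\mathbb E\sum_{t\ge0}\gamma^t\varepsilon(y_t)^2\le\frac{\gamma\ell_aC_0}{1-\gamma}\,[V-U^*]^2 .$$

**Proof:** We have

$$U^*-U^\pi=(I-\gamma P_\pi)^{-1}(U^*-T_\pi U^*). \tag{12}$$

The value of $U^*-T_\pi U^*$ at $y$ is the mean gap of $\pi$ for the critic $U^*$. By equation 8 with $\psi=\rho(\cdot-y)$, this is at most $\gamma\ell_aC_0\,\varepsilon(y)^2$. Expanding the inverse as a series completes the proof. ■

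The result also applies to errors in value. Suppose a bounded measurable function $\hat J$ is within $\delta$ of $J^*$, and the agent maximises $r+\gamma\,\mathbb E\hat J(f+\xi)$. By equation 1 this is a greedy policy with gradient error at most $N\delta$. Provided $L\ge[U^*]+N\delta$, its loss is $O(\delta^2)$. The classical bound is $2\gamma\delta/(1-\gamma)$ [19].

### 4.2 Policy Iteration with a General Approximator

**Theorem 4** *Let $V_0,V_1,\dots$ be critics with greedy policies $\pi_n$, and suppose that $[V_{n+1}-U^{\pi_n}]\le\eta$ for all $n$. Put $\varepsilon_n=[V_n-U^*]$. There are constants $C_1$ and $\eta_0>0$ such that*

$$\varepsilon_{n+1}\le C_1\varepsilon_n^2+\eta . \tag{13}$$

*If $\eta\le\eta_0$, then from any start $\limsup\varepsilon_n\le2\eta$, and the limit superior of the loss is at most $4\gamma\ell_aC_0\eta^2/(1-\gamma)$. In particular, when $\eta=0$ the iteration converges from any start, at a quadratic rate.*

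**Proof:** With $\pi=\pi_n$,

$$U^*-T_\pi U^*=TU^*-TV_n-\gamma P_\pi(U^*-V_n).$$

By equation 11 this is $O(\varepsilon_n^2)$ in $\|\cdot\|_1$. The operator $(I-\gamma P_\pi)^{-1}$ has supremum norm at most $1/(1-\gamma)$. It equals $I+\gamma P_\pi(I-\gamma P_\pi)^{-1}$, so by equation 1 it is bounded in every $\|\cdot\|_k$, uniformly in $\pi$. Equation 12 now gives equation 13.

For the global statement we use the standard argument of [5, Proposition 6.2]. Put $\theta=\gamma\ell_a\eta\operatorname{diam}A$ and $J_n=J^{\pi_n}$. By the calculation in equation 9, $\pi_{n+1}$ comes within $\theta$ of maximising $r+\gamma U^{\pi_n}(f)$ at every state. Hence $J_{n+1}\ge J_n-\theta/(1-\gamma)$. Substituting this into the Bellman equation for $J_{n+1}$ gives

$$J_{n+1}\ge\max_a\big(r+\gamma U^{\pi_n}(f)\big)-\frac\theta{1-\gamma}.$$

Therefore $\sup(J^*-J_{n+1})\le\gamma\sup(J^*-J_n)+\theta/(1-\gamma)$, and

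$$\limsup_n\ \sup(J^*-J_n)\le\frac\theta{(1-\gamma)^2}. \tag{14}$$

By equation 1, $\bar\varepsilon=\limsup\varepsilon_n$ is at most $\eta+N\theta/(1-\gamma)^2$. Choose $\eta_0$ so that this is at most $1/(2C_1)$. Then equation 13 gives $\bar\varepsilon\le\bar\varepsilon/2+\eta$. Theorem 3 bounds the loss. ■

### 4.3 Incremental Learning with a Nonlinear Critic

From here on $\|\cdot\|$ means $\|\cdot\|_2$. When $\Omega=0$, it may be read as $\|\cdot\|_1$ in this subsection. We first collect the estimates that we need.

**Lemma 3** *Uniformly in λ and in the policy, $\Phi_\pi$ is bounded and $|\langle g,h\rangle_\pi|\le C\|g\|\|h\|$. For smooth critics $V$ and $V'$,*

$$\|TV-TV'\|\le C\|V-V'\|,\qquad\|\Phi_\pi-\Phi_{\pi'}\|\le C\|V-V'\|,$$

$$|\langle g,h\rangle_\pi-\langle g,h\rangle_{\pi'}|\le C\|V-V'\|\,\|g\|\,\|h\|.$$

**Proof:** The operator $\Phi_\pi$ is bounded as in the proof of Theorem 4, and the bound on $\langle g,h\rangle_\pi$ is immediate. The bound on $TV-TV'$ follows from equation 1. Next,

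$$\Phi_\pi-\Phi_{\pi'}=\gamma\lambda\,\Phi_\pi(P_\pi-P_{\pi'})\Phi_{\pi'},$$

and equation 10 applies.

Finally, $\langle g,h\rangle_\pi=\int(I-\gamma P_\pi)^{-1}b\,d\nu$, where $b=\omega gh+\nabla g\cdot\Omega\nabla h$. This function satisfies $\|b\|_1\le C\|g\|\|h\|$. Apply the same resolvent identity with λ = 1, in the norm $\|\cdot\|_1$. ■

The next lemma is the fixed-policy argument of [21], adapted to the weights $\gamma^t$.

**Lemma 4** *If $\Omega=0$ or $\lambda=1$, then for every policy and every vector $v$,*

$$v\cdot M_\pi v\ge(1-\sqrt\gamma)\,\langle v\cdot\phi,\ v\cdot\phi\rangle_\pi .$$

**Proof:** We have $\Phi_\pi(I-\gamma P_\pi)=I-(1-\lambda)\gamma P_\pi\Phi_\pi$, which settles the case λ = 1.

Now let $\Omega=0$. The measure $\mu_\pi=\sum_t\gamma^t\nu P_\pi^t$ satisfies $\gamma\mu_\pi P_\pi\le\mu_\pi$. By Jensen's inequality, $\gamma P_\pi$ has norm at most $\sqrt\gamma$ on $L^2(\mu_\pi)$. The subtracted operator therefore has norm at most $(1-\lambda)\sqrt\gamma/(1-\lambda\sqrt\gamma)\le\sqrt\gamma$. ■

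Let $w\mapsto V_w$ be any parametrisation by smooth critics on the unit ball around a weight vector $w^\circ$. Assume that it is twice continuously differentiable in the norm $\|\cdot\|$, with both derivatives bounded by $b_0$. Let $\phi_i=\partial V_w/\partial w_i$ at $w^\circ$, and let $M=M_{\pi^*}$.

We say that learning is *stable for the fixed optimal policy* if every eigenvalue of $M$ has positive real part. Equivalently, some inner product on weight space satisfies $(v,Mv)\ge m|v|^2$ with $m>0$. Lengths and balls below refer to that inner product.

**Theorem 5** *Suppose that learning is stable for the fixed optimal policy, and put $\varepsilon=\|V_{w^\circ}-U^*\|$. There are positive constants $r_0$, $\varepsilon_0$ and $C$, depending also on $b_0$, $m$ and the inner product, such that the following hold whenever $\varepsilon\le\varepsilon_0$.*

1. *The greedy update $\Delta$ has exactly one zero $w_\lambda$ in the ball of radius $r_0$ around $w^\circ$.*
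2. *From every point of this ball, $\dot w=\Delta(w)$ converges to $w_\lambda$ at exponential rate $m/2$.*
3. *The greedy policy at $w_\lambda$ has loss at most $C\varepsilon^2$.*
4. *Suppose the weights are updated with conditionally unbiased samples of $\Delta$ of bounded variance, and projected onto the ball. If the step sizes satisfy $\sum\alpha_n=\infty$ and $\sum\alpha_n^2<\infty$, the weights converge to $w_\lambda$ almost surely.*

**Proof:** Take $w$ and $w'$ within $r_0$ of $w^\circ$, and write $V=V_w$ and $V'=V_{w'}$. Put $s=\varepsilon+r_0$. Both critics are within $O(s)$ of $U^*$. Since $TU^*=U^*$, Lemma 3 shows that $TV-V$ and $D_\pi(V)$ are $O(s)$, and likewise for $V'$. By Theorem 2,

$$TV-TV'=\gamma P_{\pi^*}(V-V')+O(s\|V-V'\|).$$

Lemma 3 then gives

$$\begin{aligned}
D_\pi(V)-D_{\pi'}(V')&=\Phi_\pi\big((TV-V)-(TV'-V')\big)+(\Phi_\pi-\Phi_{\pi'})(TV'-V')\\
&=-\Phi_{\pi^*}(I-\gamma P_{\pi^*})(V-V')+O(s\|V-V'\|).
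\end{aligned}$$

Also $V-V'=(w-w')\cdot\phi+O(s|w-w'|)$.

Now compare equation 2 at $w$ and at $w'$. The tangent features and the form $\langle\cdot,\cdot\rangle_\pi$ each change by $O(|w-w'|)$, and these changes multiply a factor $D$ of size $O(s)$. In the remaining term, replacing the features by $\phi$ and the form by $\langle\cdot,\cdot\rangle_{\pi^*}$ costs $O(s|w-w'|)$. Hence

$$\Delta(w)-\Delta(w')=-M(w-w')+O(s|w-w'|). \tag{15}$$

Choose $r_0$, and then $\varepsilon_0\le r_0$, small enough that

$$\big(w-w',\ \Delta(w)-\Delta(w')\big)\le-\tfrac m2|w-w'|^2 . \tag{16}$$

Since $\Delta(w^\circ)=O(\varepsilon)$, we may reduce $\varepsilon_0$ so that $|\Delta(w^\circ)|<mr_0/2$. The field $\Delta$ is Lipschitz and points inwards on the boundary of the ball. Its flow therefore preserves the ball and contracts it at rate $m/2$. This proves parts 1 and 2.

Equation 16 also gives $|w_\lambda-w^\circ|\le2|\Delta(w^\circ)|/m=O(\varepsilon)$. Part 3 follows from Theorem 3.

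For part 4, put $z_n=|w_n-w_\lambda|^2$. By equation 16, the conditional mean of $z_{n+1}$ is at most $z_n-m\alpha_nz_n+O(\alpha_n^2)$. The Robbins–Siegmund theorem [17] says that, for such a recursion with summable error terms, $z_n$ converges and $\sum\alpha_nz_n<\infty$ almost surely. The limit must be zero. ■

By Lemma 4, the stability hypothesis holds for TD(λ) with every λ, and for VGL(1) with any of our matrices $\Omega$, provided the tangent features are linearly independent under $\langle\cdot,\cdot\rangle_{\pi^*}$. For DHP it remains a hypothesis, but it now concerns a single fixed policy. The divergence examples of [9] lie outside the theorem: their plants have no noise, and their critics have the wrong curvature.

### 4.4 Global Convergence with a Linear Critic

Now let $V_w=w\cdot\phi$, with finitely many features of finite norm. For a policy $\pi$, let $W(\pi)$ be the function in their span that solves

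$$\langle\phi_i,\ \Phi_\pi(T_\pi W-W)\rangle_\pi=0\qquad\text{for all }i. \tag{17}$$

When $\Omega=0$, this is the least-squares TD(λ) solution. *Least-squares policy iteration* sets $V_{n+1}=W(\pi_n)$, where $\pi_n$ is greedy for $V_n$. We take the expectations in equation 17 to be exact. This is the scheme that can oscillate for ever in finite problems [4, 5].

**Theorem 6** *Suppose that every function within distance 1 of some $U^\pi$ is a smooth critic. Let $\Gamma\ge1$ bound $(\sum_i\|\phi_i\|^2)^{1/2}$, and also $|M_\pi^{-1}|$ for every policy. Suppose that every $U^\pi$ is within $\eta>0$ of the span of the features.*

*There are constants $c>0$ and $C$, independent of λ and of the features, with the following property. If $\Gamma^6\eta\le c$, then least-squares policy iteration converges to the same fixed point from every start. The error eventually shrinks by a factor of at most $C\Gamma^6\eta\le1/2$ per iteration, and the limiting policy has loss at most $C\Gamma^6\eta^2$.*

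**Proof:** For any $W'$ in the span, equations 3 and 17 give

$$W(\pi)-W'=\phi\cdot M_\pi^{-1}\big\langle\phi,\ \Phi_\pi(T_\pi W'-W')\big\rangle_\pi. \tag{18}$$

First choose $W'$ within $\eta$ of $U^\pi$. Then $T_\pi W'-W'=-(I-\gamma P_\pi)(W'-U^\pi)$ is $O(\eta)$, so

$$\|W(\pi)-U^\pi\|=O(\Gamma^3\eta).$$

For small $c$, every iterate after $V_0$ is therefore a smooth critic. By equations 14 and 1, every run eventually stays within a distance $s=O(\Gamma^3\eta)$ of $U^*$, where $s$ does not depend on the start.

Next let $V$ and $V'$ be smooth critics, and put $W'=W(\pi')$. Suppose that all three functions are within $s$ of $U^*$. Since $T_\pi W'=TV+\gamma P_\pi(W'-V)$, both $T_\pi W'-W'$ and $T_{\pi'}W'-W'$ are $O(s)$. Moreover,

$$T_\pi W'-T_{\pi'}W'=\big(TV-TV'-\gamma P_{\pi'}(V-V')\big)+\gamma(P_\pi-P_{\pi'})(W'-V).$$

By Theorem 2, the right side is $O(s\|V-V'\|)$.

The bracket $\langle\cdot,\cdot\rangle$ in equation 18 vanishes when $\pi$ is replaced by $\pi'$. By Lemma 3 and the last estimate, this replacement changes it by $O(\Gamma s\|V-V'\|)$. Therefore

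$$\|W(\pi)-W(\pi')\|\le C\Gamma^3s\,\|V-V'\|. \tag{19}$$

The factor is $O(\Gamma^6\eta)$, which is at most $1/2$ for small $c$.

Applied to consecutive iterates, equation 19 shows that each run converges. Applied to two runs, it shows that their limits agree. Applied to the limit and to $V_n$, it shows that the limit is a fixed point, and gives the rate. Theorem 3 bounds the loss by $O(s^2)$. ■

The accuracy requirement can be met by enlarging the critic.

**Corollary 1** *Let $Y$ be a bounded box and $\nu$ be uniform on it. Let $\Omega=0$ and $\omega=1$, and suppose that the costate condition holds with $L=1+N\sup|r|/(1-\gamma)$. Then, for polynomial critics of every sufficiently high degree and for every λ, least-squares policy iteration converges to the same fixed point from every start.*

**Proof:** By equation 1, the functions $U^\pi$ are bounded in every $\|\cdot\|_j$, uniformly in $\pi$. So we can choose $L_2$ to satisfy the first hypothesis of Theorem 6.

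Use products of Legendre polynomials of total degree at most $n$, orthonormal under $\nu$. Their number and their norms grow polynomially in $n$. Since $\mu_\pi\ge\nu$, Lemma 4 gives $|M_\pi^{-1}|\le1/(1-\sqrt\gamma)$. Hence $\Gamma$ grows polynomially.

By the multivariate Jackson theorem [3], a function with $j$ bounded continuous derivatives near a box can be approximated there to within $O(n^{2-j})$ in $\|\cdot\|_2$ by a polynomial of degree $n$. This applies to every $U^\pi$ and every $j$, after extending $J^\pi$ by zero outside $X$. Hence $\Gamma^6\eta\to0$. ■

## 5 A SWITCHING EXAMPLE

This example shows that the orders in Theorems 1 and 3 cannot be improved, and that neither main assumption can simply be dropped.

### 5.1 Problem Definition

Let $Y=[-1,1]^2$ and $A=[-1,1]$. Using superscripts for coordinates, put

$$f(x,a)=(0,a),\qquad r(x,a)=x^1a,\qquad y_0=(0,0).$$

The noise is $\sigma\zeta$, where $\zeta$ has a fixed smooth density of compact support whose first marginal is positive at zero. Let $\rho_1$ be the density of $\xi^1$. Both $N$ and $\rho_1(0)$ are proportional to $1/\sigma$.

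Here $Q_x=(a,0)$, so the costate condition holds with $\kappa=1$. We may take $K=\ell_a=1$ and $\Lambda=\ell_x=0$, which gives $C_0=7\gamma N$.

### 5.2 Results

The optimal value function does not depend on $y^2$, and the optimal action is $\operatorname{sign}x^1$. The critic $V=U^*+\varepsilon y^2$ has gradient error $\varepsilon$, and its greedy action is $\operatorname{sign}(x^1+\gamma\varepsilon)$. The two actions differ when $-\gamma\varepsilon<\xi^1<0$. As $\varepsilon/\sigma\to0$,

$$U^*(y_0)-U^\pi(y_0)=\frac1{1-\gamma}\int_{-\gamma\varepsilon}^02|z|\,\rho_1(z)\,dz=(1+o(1))\,\frac{\gamma^2\rho_1(0)\,\varepsilon^2}{1-\gamma}.$$

Theorem 3 gives the upper bound $7\gamma^2N\varepsilon^2/(1-\gamma)$. The two expressions agree, up to a constant factor, in their dependence on $\varepsilon$, $\sigma$ and $\gamma$.

Also, $\mathbb E|\pi-\pi^*|^p$ has order $\varepsilon$ for every $p\ge1$. So the mean in Theorem 1 cannot be replaced by an $L^p$ norm with $p>1$.

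Finally, put $\delta=\gamma\varepsilon/2$ and consider two modifications.

- Change the reward to $-\delta a$. The noise remains, but the costate condition fails.
- Remove the noise, and set the first coordinates of $f$ and $y_0$ to $-\delta$. The costate condition remains.

In both cases the critic $U^*+\varepsilon y^2$ selects the wrong action at every step, and loses $\gamma\varepsilon/(1-\gamma)$. Without either assumption, therefore, no quadratic bound holds uniformly over such models.

## 6 CONCLUSIONS

Under smooth additive noise and the costate condition, we have shown that hopping does not prevent a greedy policy from depending on the value-gradient in a Lipschitz way on average. The Bellman operator then has a Lipschitz derivative. This gives quadratic loss bounds and quadratic convergence of policy iteration without concavity of $Q$ or a margin. Near an accurate critic, it also reduces convergence under a greedy policy to stability under a fixed one.

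The results have limits. The noise must have a density in the full state space, and the constants grow as it shrinks. The greedy maximisation is assumed to be exact. Terminal boundaries, such as the ground in the lander problem of [10], are not covered. For nonlinear critics, convergence of the weights is proved only locally, with an accuracy threshold that depends on the conditioning of the tangent features. Whether Theorem 1 extends to noise that enters only through the actuators remains open.
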